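\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\thelemma}{\thesection\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of the Null Limit for Tests of\\ Conditional Independence in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Gaussian null limit of the process that Song and Wei (2021) use to test conditional independence in strongly mixing time series. Fourier inversion writes the degenerate part of the process as an integral of products of two ordinary empirical processes. A single maximal inequality, which we prove from Davydov's covariance inequality, then controls every random remainder. No high moments of $U$-statistics are needed. The mixing rates, bandwidths, weight functions and index set are those of the original theorem. That theorem is false as printed, because it omits a condition on the smoothing bias and a regularity condition on the kernel, such as bounded variation. We supply both and show by counterexamples that neither can be dropped.
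\end{abstract}

\noindent\textbf{Keywords:} Conditional independence; Fourier inversion; strong mixing; $U$-processes.

\section{Introduction}

Two random vectors $Y$ and $Z$ are conditionally independent given $W$ when their joint conditional distribution function factors into its two margins. For time series, this restriction expresses hypotheses such as Granger non-causality.

Smoothing-based tests for dependent data include those of Su and White (2007, 2008) and Wang and Hong (2018). For independent data, Delgado and Gonz\'alez Manteiga (2001) attain the parametric rate with a density-weighted $U$-process, and Song and Yuan (2026) develop a projected version of it. Song and Wei (2021), henceforth SW, carry the density-weighted process over to strongly mixing data. Their main result, Theorem 1, gives its Gaussian limit under the null, and theirs is the only proof we know. Extending Yoshihara (1976) and Su and White (2012), they bound the $2m$-th moment of a degenerate $U$-statistic by classifying configurations of $4m$ time indices, where $m$ grows with the dimension. They then take a union bound over a growing grid and estimate eleven increment terms. A separate entropy argument treats the leading term.

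Our proof also starts from the Hoeffding decomposition, but replaces all of these steps by one maximal inequality for the ordinary empirical process. The inequality removes the smoothing from the linear term and gives tightness. It also bounds the degenerate term, because Fourier inversion of the kernel separates the two observations, and multiplying a class of functions by a fixed sinusoid does not increase its bracketing numbers. With sample size $n$, bandwidth $h$ and $d_w$ conditioning variables, the degenerate term is therefore $O_p(n^{-1/2}h^{-d_w})$. This is negligible under the bandwidth condition of SW. Kernels with jumps need one further approximation step.

Fourier representations of dependent $V$-statistics appear in Zhou (2014) and Shen, Han and Witten (2020). The chaining we use is standard; see Andrews and Pollard (1994). Their maximal inequality ties the mixing rate to the size of the class, so it does not cover all the weight functions of SW. The results of Dedecker et al.\ (2026) require geometric mixing, and the dimension-free result of Rio (2017, Chapter 7) concerns orthants. We therefore prove the inequality we need. The proof combines block doubling, as in Ibragimov (1962), with a vector covariance inequality of the type given by Dehling and Philipp (1982).

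The statement of SW needs two corrections. First, their proof invokes a differentiability assumption that is missing from their list of assumptions. We keep the smoothing bias explicit, so that our theorem covers any condition that makes it negligible. Second, they allow every bounded kernel of the required order. We ask that the kernel have bounded variation, as in Delgado and Gonz\'alez Manteiga (2001), or an integrable Fourier transform. This includes the Gaussian, Epanechnikov and uniform kernels and their usual higher-order versions. Without either correction the conclusion can fail.

Section 2 recalls the testing procedure, Section 3 states the results, and Section 4 concludes. Appendix A lists the assumptions. Appendices B and C contain the whole proof. Appendix D gives the counterexamples, which the proof does not use.

\section{The testing procedure}

Let $\{(X_t,Y_t,Z_t)\}$ be strictly stationary with values in $\R^{d_x+d_y+d_z}$. Let $W_t\in\R^{d_w}$ stack the vectors $(X_s,Y_{s-1},Z_{s-1})$ for $t-p<s\le t$, and denote its density by $f_W$. With $\mathcal A_{t-1}=\sigma(X_s,Y_{s-1},Z_{s-1}:s\le t)$, SW impose the Markov property
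\begin{equation}\label{markov}
\pr(Y_t\le y,Z_t\le z\mid\mathcal A_{t-1})=F_{Y,Z|W}(y,z|W_t)\quad\text{a.s. for all }(y,z).
\end{equation}
The hypothesis to be tested is
\[
\mathrm H_0:\ F_{Y,Z|W}(y,z|W_t)=F_{Y|W}(y|W_t)F_{Z|W}(z|W_t)\quad\text{a.s. for all }(y,z).
\]

Fix a weight function $\varphi$, a bounded set $\W\subset\R^{d_w}$, a kernel $K$ and a bandwidth $h=h_n$. Put $K_h(u)=h^{-d_w}K(u/h)$. For $\gamma=(w,y,z)\in\Gamma:=\W\times\R^{d_y}\times\R^{d_z}$, the test process is
\[
S_n(\gamma)=\frac1{\sqrt n\,(n-1)}\sum_{t=1}^n\sum_{s\ne t}K_h(W_t-W_s)\varphi(W_t,w)1(Y_t\le y)\{1(Z_t\le z)-1(Z_s\le z)\}.
\]
We take $\varphi$ real. A complex weight is covered by adding to $\gamma$ a binary index for its real and imaginary parts.

Write $\chi_t=(W_t,Y_t,Z_t)$. Let $P$ be its law, $P_n$ the empirical law of $\chi_1,\dots,\chi_n$, and $\G=\sqrt n(P_n-P)$. For $\chi=(W,Y,Z)$ set $a_\gamma(\chi)=\varphi(W,w)1(Y\le y)$ and $b_\gamma(\chi)=1(Z\le z)$, and define the bilinear form
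\[
V_\gamma(\mu,\mu')=\iint K_h(W-W')\,a_\gamma(\chi)\{b_\gamma(\chi)-b_\gamma(\chi')\}\,d\mu(\chi)\,d\mu'(\chi').
\]
The integrand vanishes on the diagonal, so $(1-n^{-1})S_n(\gamma)=\sqrt n\,V_\gamma(P_n,P_n)$. Expanding $P_n=P+n^{-1/2}\G$ gives
\begin{equation}\label{hoeff}
(1-n^{-1})S_n(\gamma)=B_n(\gamma)+V_\gamma(\G,P)+V_\gamma(P,\G)+n^{-1/2}V_\gamma(\G,\G),
\end{equation}
where $B_n(\gamma):=\sqrt n\,V_\gamma(P,P)$ is the nonrandom smoothing bias.

\section{Asymptotic null distributions}

Appendix A states Assumptions A1--A7 of SW, the kernel Condition K and the smoothness Condition S. Define
\[
e_\gamma(\chi)=\varphi(W,w)\{1(Y\le y)-F_{Y|W}(y|W)\}\{1(Z\le z)-F_{Z|W}(z|W)\}f_W(W).
\]

\begin{theorem}\label{thm}
Assume \eqref{markov}, A1--A5 and Condition K. Under $\mathrm H_0$,
\[
S_n-B_n\rightsquigarrow S_\infty\quad\text{in }\ell^\infty(\Gamma),
\]
where $S_\infty$ is a tight centered Gaussian process with
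\[
\E[S_\infty(\gamma)S_\infty(\gamma')]=P(e_\gamma e_{\gamma'})
=\E\big[\varphi(W_1,w)\varphi(W_1,w')\psi(y,y';W_1)\rho(z,z';W_1)f_W^2(W_1)\big].
\]
Here $\psi(y,y';W)=F_{Y|W}(y\wedge y'|W)-F_{Y|W}(y|W)F_{Y|W}(y'|W)$, and $\rho$ is defined in the same way from $F_{Z|W}$. In particular,
\[
S_n\rightsquigarrow S_\infty
\]
whenever $\sup_\Gamma|B_n|\to0$, and this holds under Condition S.
\end{theorem}

\begin{remark}
The condition $\sup_\Gamma|B_n|\to0$ is also necessary. If $S_n$ and $S_n-B_n$ have the same tight limit, then $B_n\to0$ pointwise, since no probability law on $\R$ equals a nontrivial translate of itself. Asymptotic equicontinuity of the two sequences makes the convergence uniform.
\end{remark}

\begin{remark}
SW state the covariance formula only for independent data. Theorem \ref{thm} gives it for all the time series considered. When the bias is negligible, the continuous mapping theorem yields the limit $\sup_\Gamma|S_\infty|$ for the Kolmogorov--Smirnov statistic $\sup_\Gamma|S_n|$.
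\end{remark}

The next result shows that the original assumptions must be supplemented in both respects.

\begin{proposition}\label{prop}
Assume \eqref{markov}, A1--A7 and $\mathrm H_0$. At a fixed $\gamma$, the sequence $S_n(\gamma)$ can fail to be bounded in probability (i) even if Condition K holds, and (ii) even if Condition S holds and $B_n=0$.
\end{proposition}

\section{Conclusion}

The null limit of the density-weighted process follows from Fourier inversion, a maximal inequality for ordinary empirical processes and the martingale central limit theorem. The argument uses only the mixing rate $O(s^{-12})$, whatever the dimension of the data and the H\"older exponent of the weight function.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Andrews, D. W. K. and D. Pollard (1994). An introduction to functional central limit theorems for dependent stochastic processes. \emph{Int. Stat. Rev.} 62, 119--132.
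\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.
\item Chung, F. R. K., R. L. Graham and R. M. Wilson (1989). Quasi-random graphs. \emph{Combinatorica} 9, 345--362.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.
\item Dedecker, J., M. Kroll, F. Merlev\`ede and M. Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.
\item Dehling, H. and M. Wendler (2010). Central limit theorem and the bootstrap for $U$-statistics of strongly mixing data. \emph{J. Multivariate Anal.} 101, 126--137.
\item Delgado, M. A. and W. Gonz\'alez Manteiga (2001). Significance testing in nonparametric regression based on the bootstrap. \emph{Ann. Statist.} 29, 1469--1507.
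\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.
\item Shen, Y., F. Han and D. Witten (2020). Exponential inequalities for dependent V-statistics via random Fourier features. arXiv:2001.01297.
\item Song, X. and H. Wei (2021). Nonparametric tests of conditional independence for time series. arXiv:2110.04847.
\item Song, X. and J. Yuan (2026). A projection approach to nonparametric significance and conditional independence testing. arXiv:2602.15289.
\item Su, L. and H. White (2007). A consistent characteristic function-based test for conditional independence. \emph{J. Econometrics} 141, 807--834.
\item Su, L. and H. White (2008). A nonparametric Hellinger metric test for conditional independence. \emph{Econometric Theory} 24, 829--864.
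\item Su, L. and H. White (2012). Conditional independence specification testing for dependent processes with local polynomial quantile regression. \emph{Adv. Econometrics} 29, 355--434.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, X. and Y. Hong (2018). Characteristic function based testing for conditional independence: A nonparametric regression approach. \emph{Econometric Theory} 34, 815--849.
\item Yoshihara, K. (1976). Limiting behavior of $U$-statistics for stationary, absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete} 35, 237--252.
\item Zhou, Z. (2014). Inference of weighted $V$-statistics for nonstationary time series and its applications. \emph{Ann. Statist.} 42, 87--114.
\end{list}}

\appendix

\section{Assumptions}

Let $d=d_w+d_y+d_z$, and write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The assumptions of SW are the following.

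\begin{itemize}
\item[A1] The strong mixing coefficients of $\{(X_t,Y_t,Z_t)\}$ obey $\sum_s s^{2m-1}\alpha(s)^{\eta/(2m+\eta)}<\infty$ for some $\eta>0$ and some integer
\[
m\ge\frac{d+\sqrt{d^2+4\eta d}}4\vee\frac{(d+\eta-1)+\sqrt{(d+\eta-1)^2+4(d-2)\eta}}4.
\]
\item[A2] The weight $\varphi$ is bounded and is continuous in its first argument. For some $\nu\in(0,1]$, $|\varphi(W,w)-\varphi(W,w')|\le C_\varphi(W)|w-w'|^\nu$ with $\|C_\varphi(W_1)\|_2<\infty$.
\item[A3] $K(u)=\prod_jk(u_j)$, where $k$ is bounded, even and of order $l$. That is, $\int k=1$, its moments of orders $1,\dots,l-1$ vanish, and its $l$-th moment exists and is nonzero.
\item[A4] $h\to0$, $nh^{2l}\to0$, and $nh^{2d_w}/\log^\xi n\to\infty$ for some $\xi>0$.
\item[A5] Every finite collection of the $W_t$ has a bounded joint density.
\item[A6] $Y_t$ and $Z_t$ have bounded densities.
\item[A7] For each $y,y'$, some distribution function $G$, which may depend on $(y,y')$, satisfies $|F_{Y|W}(y|W)-F_{Y|W}(y'|W)|\le C(W)|G(y)-G(y')|^{\bar\nu}$. Here $\|C(W_1)\|_2<\infty$ and $\bar\nu>4(1+2/\eta)\{d_y/(d_y+1)+d_z/(d_z+1)\}$. Likewise for $F_{Z|W}$.
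\end{itemize}
The two supplementary conditions are:
\begin{itemize}
\item[K] Either $k$ is continuous with an integrable Fourier transform, or $k$ has bounded variation.
\item[S] The functions $f_W$ and $F_{Z|W}(z|\cdot)f_W$ are $l$ times continuously differentiable, with derivatives of order $l$ bounded uniformly in $z$.
\end{itemize}

\noindent\textbf{Remark on A1:} As $d\ge3$, A1 forces $2m\ge\eta+2$, and hence $m\ge2$. As $\alpha$ is nonincreasing, A1 also gives $\alpha(s)=O(s^{-2m-4m^2/\eta})$, where $2m+4m^2/\eta\ge4+(\eta+2)^2/\eta\ge12$. Passing to $\{\chi_t\}$ shifts the lag by at most $p$. In Appendices B and C, $\alpha$ denotes the coefficients of $\{\chi_t\}$, with $\alpha(0)=1$, and we use only
\begin{equation}\label{rate}
\alpha(s)=O(s^{-12}).
\end{equation}

\noindent\textbf{Remark on A2--A7:} We do not use the continuity of $\varphi$ in its first argument, the logarithm in A4, or A6. From A5 we use only that $f_W$ is bounded. Assumption A7 always holds with $C=1$: if $y\ne y'$, a unit mass at one of these two points has $|G(y)-G(y')|=1$.

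\medskip
\noindent\textbf{Remark on K:} SW apply the decoupling inequality of Yoshihara (1976), in a strong mixing form, to arbitrary Borel functions (their Lemma B1). Applied to indicators, that form would make every strongly mixing process absolutely regular, which is false. Some regularity of the function is required; compare the continuity condition of Dehling and Wendler (2010).

\section{Technical Lemmas}

We write $\lesssim$ for an inequality up to a constant factor that does not depend on $n$, $h$, or the quantities $N$ and $\delta$ below. Davydov's (1968) inequality states that, if $\zeta$ and $\zeta'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then
\begin{equation}\label{dav}
|\mathrm{Cov}(\zeta,\zeta')|\le12\,\alpha^{1-2/r}\|\zeta\|_r\|\zeta'\|_r,\qquad 2<r\le\infty.
\end{equation}
If $U,U'\in\R^N$ are measurable in the same way and have Euclidean length at most $R$, then
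\begin{equation}\label{vec}
|\E U^\top U'-(\E U)^\top\E U'|\lesssim\alpha^{2/3}R^2.
\end{equation}
To see this, apply \eqref{dav} with $r=6$ to $\theta^\top U$ and $\theta^\top U'$, and average over $\theta\sim N(0,I_N)$. The averages of $\|\theta^\top U\|_6^6$ and $\|\theta^\top U'\|_6^6$ are at most $15R^6$, so H\"older's inequality gives \eqref{vec}.

The point of the first lemma is that $q$ may be arbitrarily large while the mixing rate stays fixed.

\begin{lemma}\label{B1}
Assume \eqref{rate} and fix $q\ge4$. If $|g_i|\le1$ and $P|g_i|\le\delta$ for $i=1,\dots,N$, where $0<\delta\le1$, then
\[
\Big\|\max_{i\le N}|\G g_i|\Big\|_4\lesssim N^{1/q}\big(\delta^{1/4}+n^{-1/6}\big).
\]
\end{lemma}

\begin{proof}
Give $\R^N$ the norm $|x|_q=(N^{-1}\sum_i|x_i|^q)^{1/q}$, and let $\sigma_n=\big\||(\sqrt n\,\G g_i)_{i\le N}|_q\big\|_4$, so that $\sigma_n\le2n$. Since $\max_i|x_i|\le N^{1/q}|x|_q$, it suffices to show $\sigma_n\lesssim s_n:=n^{1/2}\delta^{1/4}+n^{1/3}$.

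For $n\ge8$ write $n=2r+\ell$ with $n^{1/3}\le\ell<n^{1/3}+2$. Let $x$ and $x'$ be the vectors of centered sums over the first $r$ and the last $r$ observations. Put $\lambda=Ln^{1/2}\delta^{1/4}$, with a constant $L$ to be chosen. By \eqref{dav} with exponent $4$, $\E x_i^2\lesssim n\delta^{1/2}$, so $\pr(|x_i|>\lambda)\lesssim L^{-2}$. In each coordinate,
\begin{equation}\label{split}
|x_i+x_i'|\le\max(|x_i|,|x_i'|)+\lambda+|x_ix_i'|^{1/2}\,1(|x_i|>\lambda,\,|x_i'|>\lambda).
\end{equation}
The vector of first terms has norm at most $(|x|_q^4+|x'|_q^4)^{1/4}$, whose $L^4$ norm is $2^{1/4}\sigma_r$. For the last terms, with $0/0=0$, define
\[
U_i=N^{-1/2}|x|_q^2\,(|x_i|/|x|_q)^{q/2}\,1(|x_i|>\lambda),
\]
and define $U'$ likewise from $x'$. Then $\sum_iU_i^2\le|x|_q^4\le n^4$. The vector of last terms has norm $(|x|_q|x'|_q)^{1/2}\tau^{1/q}$, where $\tau=U^\top U'/(|x|_q|x'|_q)^2$. Now $\tau^{1/q}\le\varepsilon+\varepsilon^{1-q/4}\tau^{1/4}$ for all $\tau\ge0$ and $\varepsilon>0$. Taking $\varepsilon=0.03$ and adding the $\ell$ middle observations, we get from \eqref{split}
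\[
\sigma_n\le(2^{1/4}+\varepsilon)\sigma_r+\lambda+2\ell+\varepsilon^{1-q/4}(\E U^\top U')^{1/4}.
\]
By \eqref{vec}, stationarity and the Cauchy--Schwarz inequality,
\[
\E U^\top U'\lesssim\sum_i(\E U_i)^2+\ell^{-8}n^4
\le\sum_i\pr(|x_i|>\lambda)\,\E U_i^2+n^{4/3}
\lesssim L^{-2}\sigma_r^4+n^{4/3},
\]
with constants free of $L$. Since $2^{1/4}+\varepsilon<5/4$, a large fixed $L$ gives $\sigma_n\le\frac54\sigma_r+Cs_n$. Finally, $s_r\le2^{-1/3}s_n$ and $\frac54\,2^{-1/3}<1$, so $\sigma_n\lesssim s_n$ by induction.
\end{proof}

Call a class $\F$ of measurable functions \emph{polynomial}, with constants $M,v\ge1$, if its members are bounded by $M$ and the following holds for every $\delta\in(0,1]$. The class splits into at most $M\delta^{-v}$ cells, and each cell has a measurable function $\Delta$ with $P\Delta\le\delta$ and $|g-g'|\le\Delta$ for all $g,g'$ in the cell. We may take $\Delta\le2M$.

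Subclasses, unions, sums, differences and products of two such classes are again polynomial, with constants depending only on the original ones. For products, take pairs of cells and the bound $M(\Delta+\Delta')$. Multiplication by a fixed function bounded by one leaves the constants unchanged.

\begin{lemma}\label{B2}
Assume \eqref{rate}. If $\F$ is polynomial and $\sup_\F P|g|\le\delta$, then $\sup_\F|\G g|$ has a measurable majorant whose $L^4$ norm is at most $C(\delta+n^{-1})^{1/12}$. The constant $C$ depends on $\F$ only through $M$ and $v$.
\end{lemma}

\begin{proof}
After rescaling $\F$ and adjusting $\delta$, we may assume $|g|\le1/2$, $\Delta\le1$ and $n^{-1}\le\delta\le1$. Let $I=\lfloor\log_2\delta^{-1}\rfloor$ and $J=\lfloor\log_2n\rfloor$. At level $2^{-j}$, let $\pi_jg$ be a fixed member of the cell of $g$, and let $\Delta_jg$ be the bound for that cell. Then
\[
|\G g|\le|\G\pi_Ig|+\sum_{I<j\le J}|\G(\pi_jg-\pi_{j-1}g)|+|\G\Delta_Jg|+2\sqrt n\,2^{-J}.
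\]
As $g$ varies, each term of level $j$ involves $O(2^{2vj})$ functions, all of $L^1(P)$ norm $O(2^{-j})$. Lemma \ref{B1} with $q=24v$ bounds the $L^4$ norm of their maximum by a multiple of $2^{j/12}(2^{-j/4}+n^{-1/6})\lesssim2^{-j/12}$. These bounds sum to $O(\delta^{1/12})$, and the last term is at most $4n^{-1/2}$.
\end{proof}

\section{Main Proofs}

For a bounded function $L$ on $\R^{d_w}$, define
\[
Q(L;a,b)=\iint L\Big(\frac{W-W'}h\Big)a(\chi)b(\chi')\,d\G(\chi)\,d\G(\chi').
\]
Put $c_n=\sqrt n\,h^{d_w}$, which tends to infinity by A4. The degenerate term in \eqref{hoeff} is
\begin{equation}\label{deg}
n^{-1/2}V_\gamma(\G,\G)=c_n^{-1}\{Q(K;a_\gamma b_\gamma,1)-Q(K;a_\gamma,b_\gamma)\}.
\end{equation}

\begin{lemma}\label{C1}
Assume \eqref{rate}, and let $L(u)=\int e^{\ii\theta^\top u}\widehat L(\theta)\,d\theta$ with $\widehat L$ integrable. If $\F$ and $\F'$ are countable polynomial classes and $P|g|\le\delta$ on one of them, then
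\[
\E\sup_{a\in\F,\,b\in\F'}|Q(L;a,b)|\lesssim(\delta+n^{-1})^{1/12}\int|\widehat L|.
\]
\end{lemma}

\begin{proof}
By Fubini's theorem,
\begin{equation}\label{fourier}
Q(L;a,b)=\int\widehat L(\theta)\,\G\big(e^{\ii\theta^\top W/h}a\big)\,\G\big(e^{-\ii\theta^\top W/h}b\big)\,d\theta.
\end{equation}
Multiplication by $\cos(\theta^\top W/h)$ or $\sin(\theta^\top W/h)$ leaves the constants of a polynomial class unchanged. Take the suprema inside the integral, and apply the Cauchy--Schwarz inequality and Lemma \ref{B2} for each $\theta$.
\end{proof}

This disposes of \eqref{deg} when $k$ has an integrable Fourier transform. The next lemma serves only for the other case of Condition K. Its count of quadruples is the second-moment argument of Yoshihara (1976).

\begin{lemma}\label{C2}
Assume \eqref{rate} and A3--A5, and let $k$ have bounded variation. For a countable polynomial class $\F$, $\sup_{a,b\in\F}|Q(K;a,b)|=o_p(c_n)$.
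\end{lemma}

\begin{proof}
Let $\Lambda(u)=(1-|u|)_+$, $k^\circ=k*\{n\Lambda(n\,\cdot)\}$ and $K^\circ(u)=\prod_jk^\circ(u_j)$. The Fourier transform of $k^\circ$ is $O\{(1+|\theta|)^{-1}\min(1,n^2/\theta^2)\}$, so $\int|\widehat{K^\circ}|\lesssim\log^{d_w}n$. The integer translates of $\Lambda$ sum to one, and hence
\[
|k(u)|\vee|k^\circ(u)|\le\sum_{i\in\mathbb Z}\Lambda(u-i)\sup_{|x-i|\le2}|k(x)|,\qquad
|k(u)-k^\circ(u)|\le\sum_{i\in\mathbb Z}\Lambda(nu-i)\operatorname*{osc}_{|nx-i|\le2}k(x).
\]
In both series the coefficients have bounded sum, because $k$ is integrable and of bounded variation. Taking products, we obtain majorants $L_1\ge|K^\circ|$ and $L_2\ge|K-K^\circ|$ with $\int|\widehat L_j|\lesssim1$, $\int L_1\lesssim1$ and $\int L_2\lesssim n^{-1}$.

Write $Q=n^{-1}\sum_{t,s}H_{ts}$, where $H_{ts}$ is the same double integral taken against $(\delta_{\chi_t}-P)\otimes(\delta_{\chi_s}-P)$. If $|L|\le L_j$, then
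\begin{equation}\label{pair}
\E\sup_{a,b}|H_{ts}(L;a,b)|\lesssim h^{d_w}\int L_j+\alpha(|t-s|).
\end{equation}
Indeed, the three terms involving $P$ are $O(h^{d_w}\int L_j)$ since $f_W$ is bounded. By Fourier inversion and \eqref{dav}, $\E L_j((W_t-W_s)/h)$ is within $O(\alpha(|t-s|))$ of its value under $P\otimes P$.

Let $\ell=n^{1/5}$ and $Q'(a,b)=n^{-1}\sum_{|t-s|>\ell}H_{ts}(K^\circ;a,b)$. Summing \eqref{pair} gives
\begin{equation}\label{near}
\E\sup_{a,b}|Q(K-K^\circ;a,b)|+\E\sup_{a,b}|Q(K^\circ;a,b)-Q'(a,b)|\lesssim1+\ell h^{d_w}=o(c_n).
\end{equation}
Fix $a,b$ and expand $\E Q'(a,b)^2$. As in \eqref{fourier}, $H_{ts}H_{t's'}$ is an integral of products of four bounded centered variables, one for each index. If one index is farther than $\ell$ from the other three, applying \eqref{dav} on each side of it bounds the expectation by $O(\ell^{-12}\log^{2d_w}n)$. The remaining $O(n^2\ell^2)$ quadruples contribute $O(h^{d_w}+\ell^{-12})=O(h^{d_w})$ each, by \eqref{pair} and the boundedness of $H_{t's'}$. Thus, uniformly in $a,b$,
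\begin{equation}\label{point}
\E Q'(a,b)^2\lesssim n^{-2/5}\log^{2d_w}n+n^{2/5}h^{d_w}\lesssim n^{-1/10}c_n^2.
\end{equation}

Partition $\F$ at level $\delta=n^{-1/(40v)}$, and let $\pi a$ be a fixed member of the cell of $a$. There are $O(n^{1/20})$ pairs $(\pi a,\pi b)$, so \eqref{near} and \eqref{point} give $\max|Q(K^\circ;\pi a,\pi b)|=o_p(c_n)$. By Lemma \ref{C1}, the difference
\[
Q(K^\circ;a,b)-Q(K^\circ;\pi a,\pi b)=Q(K^\circ;a-\pi a,b)+Q(K^\circ;\pi a,b-\pi b)
\]
is uniformly $O_p(\delta^{1/12}\log^{d_w}n)=o_p(1)$. Finally, \eqref{near} lets us replace $K^\circ$ by $K$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
The class $\{\varphi(\cdot,w)\}$ is polynomial by A2: split $\W$ into sets of diameter a small multiple of $\delta^{1/\nu}$. So are the indicators $1(T\le x)$, $x\in\R$, for any coordinate $T$ of $\chi$: group the points $x$ by the value of $\lfloor P(T\le x)/\delta\rfloor$. Taking products, $\F=\{1,a_\gamma,b_\gamma,a_\gamma b_\gamma:\gamma\in\Gamma\}$ is polynomial. We now treat the terms of \eqref{hoeff} in turn.

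\medskip\noindent\emph{The degenerate term.} The quantity \eqref{deg} is continuous in $w$ and right-continuous in $(y,z)$, so its supremum may be taken over a countable set. By Lemma \ref{C1} or Lemma \ref{C2}, it is $o_p(1)$ uniformly in $\gamma$.

\medskip\noindent\emph{The linear terms.} Using a regular conditional law, put $T_0g(u)=\E[g(\chi_1)|W_1=u]f_W(u)$ and $T_hg=K_h*T_0g$. Since $K$ is even, $V_\gamma(\G,P)+V_\gamma(P,\G)=\G e_{h,\gamma}$, where
\[
e_{h,\gamma}=a_\gamma b_\gamma\,T_h1-a_\gamma\,T_hb_\gamma-b_\gamma\,T_ha_\gamma+T_h(a_\gamma b_\gamma)
\]
and each $T_hg$ is evaluated at $W$. Under $\mathrm H_0$ this expression factors at $h=0$, giving $e_{0,\gamma}=e_\gamma$.

The classes $T_h\F$, $h\ge0$, are polynomial with constants free of $h$. Indeed, they are uniformly bounded, and a cell bound $\Delta$ for $\F$ yields the cell bound $|K_h|*T_0\Delta$ (or $T_0\Delta$ when $h=0$), whose $P$-mean is at most $(\sup f_W)(\int|K|)P\Delta$. Hence $\{e_{h,\gamma}-e_\gamma:\gamma\in\Gamma\}$ is also polynomial with constants free of $h$.

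Since $\int|T_0g|\le P|g|$, the set $T_0\F$ is totally bounded in $L^1(\R^{d_w})$. Convolution with $K_h$ has bounded norm on this space and converges strongly to the identity, so it converges uniformly on $T_0\F$. As $f_W$ is bounded, $\sup_\gamma P|e_{h,\gamma}-e_\gamma|\to0$. Lemma \ref{B2} now gives $\sup_\gamma|\G(e_{h,\gamma}-e_\gamma)|=o_p(1)$. Also $\sup_\Gamma|S_n|/n=O(c_n^{-1})$, because $K$ is bounded. Therefore \eqref{hoeff} yields
\begin{equation}\label{lin}
\sup_{\gamma\in\Gamma}|S_n(\gamma)-B_n(\gamma)-\G e_\gamma|=o_p(1).
\end{equation}

\noindent\emph{The Gaussian limit.} The variable $e_\gamma(\chi_t)$ is $\mathcal A_t$-measurable, and $\E[e_\gamma(\chi_t)|\mathcal A_{t-1}]=0$ by \eqref{markov} and $\mathrm H_0$. Strong mixing implies ergodicity. For stationary ergodic square-integrable martingale differences $D_t$, the sum $n^{-1/2}\sum_{t\le n}D_t$ converges in law to $N(0,\E D_1^2)$ (Billingsley, 1961). By the Cram\'er--Wold device, the finite-dimensional laws of $\G e_\gamma$ converge to centered normal laws with covariance $P(e_\gamma e_{\gamma'})$. Conditioning on $W_1$ and using $\mathrm H_0$ gives the stated product formula.

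The class $\{e_\gamma\}$ is polynomial, so $\Gamma$ is totally bounded under $\varrho(\gamma,\gamma')=P|e_\gamma-e_{\gamma'}|$. By Lemma \ref{B2},
\[
\E^*\sup_{\varrho(\gamma,\gamma')\le\delta}|\G(e_\gamma-e_{\gamma'})|\lesssim(\delta+n^{-1})^{1/12}.
\]
Finite-dimensional convergence, total boundedness and asymptotic equicontinuity imply weak convergence in $\ell^\infty(\Gamma)$ to a tight limit (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7). Together with \eqref{lin}, this proves $S_n-B_n\rightsquigarrow S_\infty$.

\medskip\noindent\emph{The bias.} Under $\mathrm H_0$ we have $P\{a_\gamma(b_\gamma T_01-T_0b_\gamma)\}=0$, so
\[
B_n(\gamma)=\sqrt n\,P\{a_\gamma b_\gamma\,(T_h-T_0)1-a_\gamma\,(T_h-T_0)b_\gamma\}.
\]
Here $T_01=f_W$ and $T_0b_\gamma=F_{Z|W}(z|\cdot)f_W$. Under Condition S, Taylor's formula and A3 show that both differences are uniformly $O(h^l)$. Thus $\sup_\Gamma|B_n|=O(\sqrt n\,h^l)\to0$ by A4.
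\end{proof}

\section{Counterexamples}

In both examples $X_t,Y_t,Z_t$ are scalar and $p=1$, so $W_t=(X_t,Y_{t-1},Z_{t-1})$. We take $l=4$ and $h=n^{-1/7}$, which satisfy A4. We use $\varphi(W,w)=\exp(\ii w^\top W)$ and evaluate at $\gamma=0$, where $\varphi=1$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The kernel $k_0(u)=(3-u^2)\phi(u)/2$ satisfies A3 and Condition K.

\begin{proof}[\textbf{Proof of Proposition \ref{prop}(i)}]
Let $X_t,\varepsilon_{1,t},\varepsilon_{2,t}$, $t\in\mathbb Z$, be independent standard normal variables. Set $Y_t=1(X_t>0)+\varepsilon_{1,t}$, $Z_t=1(X_t>0)+\varepsilon_{2,t}$ and $k=k_0$. Then \eqref{markov}, $\mathrm H_0$ and A1--A7 hold. Let $F(x)=\Phi(-1(x>0))$, let $f$ be the density of $(Y_t,Z_t)$, and let $W,W'$ be independent copies of $W_t$ with first coordinates $X,X'$. By symmetrization and dominated convergence,
\begin{align*}
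B_n(0)&=\tfrac12\sqrt n\,\E\big[K_h(W-W')\{F(X)-F(X')\}^2\big]\\
&\sim\sqrt n\,h\,\{\Phi(0)-\Phi(-1)\}^2\phi(0)^2\int f^2\int_0^\infty uk_0(u)\,du.
\end{align*}
The last integral equals $\phi(0)/2$. Hence $B_n(0)\to\infty$, and $S_n(0)\to\infty$ in probability by Theorem \ref{thm}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}(ii)}]
We hide dependence in oscillations that are too fine to affect the mixing rate, but that a rough kernel can detect.

\medskip\noindent\emph{The process.} Take $n_1$ large, $n_{j+1}=\lceil\exp(n_j^2)\rceil$ and $\pi_j=1/\log n_j$. Let $M_j$ be an odd integer nearest to $n_j^{4/5}$. Let $\omega_t=(U_t,U_t',Y_t,Z_t,J_t)$, $t\in\mathbb Z$, be i.i.d.\ with independent components. The first four are standard normal, $\pr(J_t=j)=\pi_j$ for $j\ge1$, and $J_t=0$ otherwise. Put $\tau_s=\sgn(Y_sZ_s)$ and $r_j(x)=\sgn\cos(\lambda_jx^2)$, where $\lambda_1,\lambda_2,\dots$ will be chosen successively. Let $I_{jt}$ consist of the $M_j$ largest $s\le t-2$ for which $|U_t-U_s|\le n_j^{-1/7}$ or $s<t-n_j$. Set $\beta_{0t}=1$ and
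\[
\beta_{jt}=1\Big\{\sum_{s\in I_{jt}}\tau_sr_j(U_t-U_s)>0\Big\},\qquad
\beta_t=\beta_{J_t,t},\qquad X_t=\beta_tU_t+(1-\beta_t)U_t'.
\]
By symmetry of the $\tau_s$, the variable $\beta_t$ is independent of $(U_t,U_t',Y_{t-1},Z_{t-1})$. Thus $W_t\sim N(0,I_3)$. The pair $(Y_t,Z_t)$ is independent of $\mathcal A_{t-1}$. Any $i$ of the $W_t$ have a joint density at most $2^i$ times the standard normal one. So \eqref{markov}, $\mathrm H_0$, A5--A7 and Condition S hold, and $B_n=0$.

\medskip\noindent\emph{Signs behave as coins.} By Plancherel's theorem, the operator on $L^2(\phi)$ with kernel $e^{\ii\lambda(x-x')^2}$ has norm $O(|\lambda|^{-1/2})$. Approximate $\sgn\cos$ in mean square by its Fourier sums, which have no constant term. Since $\lambda(U_1-U_0)^2$ becomes equidistributed modulo $2\pi$, the error has small Hilbert--Schmidt norm in the limit. Hence the operator with kernel $r_j(x-x')$ has norm tending to zero as $\lambda_j\to\infty$.

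Call $r_j(\zeta-\zeta')$ a \emph{sign} if $\zeta$ and $\zeta'$ are normal components of $\omega_t$ and $\omega_s$ with $s<t$. Call it \emph{crossing} if $s\le0<t$. Let $\mathcal P=\sigma(\omega_t:t\le0)$ and $\mathcal G=\sigma(\omega_t:t\ge1)$. Let $\Pi$ be a nonempty finite product of distinct signs, and let $\Psi$ be a bounded function of $(\omega_t)$ that does not depend on $\lambda_j$. Then $\E\Psi\Pi\to0$ as $\lambda_j\to\infty$. If $\Pi$ contains a crossing sign, then also $\E\Psi\Pi FG\to0$, uniformly over $\mathcal P$-measurable $F$ and $\mathcal G$-measurable $G$ bounded by one.

To prove this, approximate $\Psi$ in $L^1$ by sums of products of bounded functions of single components. Choose one sign in $\Pi$, a crossing one in the second case, condition on all components except its two, and apply the operator bound. This is the counting argument for quasi-random graphs (Chung, Graham and Wilson, 1989). Every function of finitely many signs is a linear combination of their products. So in such expectations the signs, or in the second case the crossing signs, may be replaced in the limit by fair $\pm1$ coins, independent of each other and of $(\omega_t)$.

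\medskip\noindent\emph{Mixing.} For a lag $g\ge1$, let $\mathcal G_j=\mathcal G\vee\sigma(\beta_{it}:i\le j,\,t\ge g)$, and let $\alpha_j(g)$ be the mixing coefficient between $\mathcal P$ and $\mathcal G_j$. Since $\beta_{it}$ is $\mathcal G$-measurable for $t>2n_i$, we have $\alpha_j(g)=0$ if $j=0$ or $g>2n_j$.

Otherwise, take $A\in\mathcal P$ and $B\in\mathcal G_j$. Then $1_B$ is a sum of boundedly many terms $\Psi\Pi G$, where $\Psi$ comes from a fixed finite family and $\Pi$ is a possibly empty product of crossing signs. Replacing these signs by coins therefore changes $\mathrm{Cov}(1_A,1_B)$ by $o(1)$, uniformly in $A$ and $B$. After the replacement, the terms $s\le0$ in $\beta_{jt}$ are $M_j-\#(I_{jt}\cap[1,\infty))$ fresh coins, and this number is $\mathcal G$-measurable. Averaging over the coins thus turns $1_B$ into a $\mathcal G_{j-1}$-measurable variable with values in $[0,1]$. For large $\lambda_j$ we conclude that $\alpha_j(g)\le\alpha_{j-1}(g)+2^{-j-g}$ for all $g$. The mixing coefficient of $\{(X_t,Y_t,Z_t)\}$ at lag $g$ is then at most $\sup_j\alpha_j(g)\le2^{-g}$, and A1 holds.

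\medskip\noindent\emph{Divergence.} With $D_{st}=1(Y_sY_t<0,\,Z_sZ_t<0)$,
\[
S_n(0)=\frac1{\sqrt n\,(n-1)}\sum_{1\le s<t\le n}K_h(W_t-W_s)\,\tau_sD_{st}.
\]
Let $\mathcal R$ be the Banach space, under the supremum norm, of bounded even Borel functions that vanish off $[-1,1]$ and are orthogonal to $1,u^2,u^4$. For $\vartheta\in\mathcal R$, every kernel $k=k_0+c\vartheta$ satisfies A3, and $S_n(0)$ is a cubic polynomial in $c$. Its coefficient of $c$, denoted $R_n(\vartheta)$, is linear and continuous in $\vartheta$.

Suppose that $S_n(0)$ were bounded in probability for each of these kernels. By interpolation in $c$, so would be $R_n(\vartheta)$ for each $\vartheta$. Now a pointwise bounded family of continuous linear maps from a Banach space into a topological vector space is uniformly bounded on bounded sets (Rudin, 1991, Theorems 2.4 and 2.6). Hence $\{R_n(\vartheta):n\ge2,\ \sup|\vartheta|\le2\}$ would be bounded in probability. We show that it is not.

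Take $n=n_j$ and $\vartheta(u)=r_j(hu)1(|u|\le1)$. This function is within $o(1)$ of $\mathcal R$ as $\lambda_j\to\infty$, so the correction needed to put it in $\mathcal R$ is negligible. Since $n_j\pr(J_t>j)\to0$, we may treat $J_t>j$ as $J_t=0$. Choosing $\lambda_j$ large, we may then replace the signs of level $j$ by coins.

Reveal all the $\omega_t$ first. At step $t$, reveal the coins that pair $U_t,U_t',Y_{t-1},Z_{t-1}$ with earlier variables in the same coordinate of $W$. The $t$-th row of the double sum $\sqrt n(n-1)R_n$ has the form $\beta_t\xi_t+(1-\beta_t)\xi_t'$. Here $\xi_t$ and $\xi_t'$ are linear forms in at most $3n$ new coins, with known coefficients of size $O(h^{-3})$. Thus $R_n$ differs from the sum of its conditional means by a martingale of variance $O(n^{-1}h^{-6})=o(1)$.

A new coin is conditionally independent of $\beta_t$ unless $J_t=j$ and the coin belongs to a pair $(U_t,U_s)$ with $s\in I_{jt}$. In that case its product with $\beta_t$ has conditional mean $\mu\tau_s$, where $2\mu\asymp M_j^{-1/2}$ is the probability that $M_j-1$ coins sum to zero. The conditional means therefore add up to $\mu A_n/\{h\sqrt n(n-1)\}$, where
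\[
A_n=\sum_{t=1}^n1(J_t=j)\sum_{s\in I_{jt},\,s\ge1}\beta_s\kappa_{st},\qquad
\kappa_{st}=\frac{D_{st}}{h^2}\,k_0\Big(\frac{Y_{t-1}-Y_{s-1}}h\Big)k_0\Big(\frac{Z_{t-1}-Z_{s-1}}h\Big).
\]
For $s\le t-2$, the variable $\kappa_{st}$ is independent of $(\beta_s,I_{jt},J_t)$, and its mean tends to $(\int\phi^2)^2/4$. Given all the $U$'s and $J$'s, $\beta_s$ has mean at least $1/2$. For $n/2<t\le n$ we have $\pr(I_{jt}\subset[1,n])\to1$, because $nh/M_j\to\infty$. Hence $\E A_n\gtrsim\pi_jnM_j$.

Next, the $\kappa_{st}$ are independent of the $U$'s and $J$'s. The mean of $|\kappa_{st}\kappa_{s't'}|$ is $O(1)$ for distinct pairs and $O(h^{-2})$ for equal pairs. Hence $\E A_n^2\lesssim(\pi_jnM_j)^2$. By the Cauchy--Schwarz inequality, $\pr(A_n>\E A_n/2)\ge(\E A_n)^2/(4\E A_n^2)$. So, with probability bounded away from zero as $j\to\infty$,
\[
R_n\gtrsim\pi_j\,n^{-1/2}h^{-1}M_j^{1/2}\asymp n^{3/70}/\log n\to\infty.
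\]
This contradiction shows that $S_n(0)$ is unbounded in probability for some kernel satisfying A3.
\end{proof}

\end{document}
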